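# Optimal approximation rates of deep networks trained by gradient flow with restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep networks with $W$ weights can approximate $r$-smooth functions of $\nu$ variables with error $W^{-2r/\nu}$, the square of the classical rate, but only if the weights depend on the target discontinuously. Gradient flow (GF) depends on the target continuously. We determine how much of this gap is recovered by running GF from $N$ target-independent initializations and keeping the best run. For softplus, GELU, SiLU, tanh and similar activations, and for all $N\le W$, the optimal worst-case error is of order $(WN)^{-r/\nu}$, without logarithmic factors. For smooth piecewise polynomial versions of ReLU, it is of order $(W\min\{N,W\})^{-r/\nu}$ for all $N$. In particular, order $W$ restarts are necessary and sufficient to guarantee the squared rate. The lower bound $(WN)^{-r/\nu}$ applies to every smooth parametric model. The upper bound is attained by specially designed networks in which all weights are trained and the initializations differ in a single bias.

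## 1 Introduction

A principle going back to Jackson and Kolmogorov says that $W$ parameters approximate a function of smoothness $r$ in $\nu$ variables with error of order $W^{-r/\nu}$. Polynomials, splines and wavelets all have this rate. DeVore, Howard and Micchelli (1989) proved that no method does better if its parameters depend continuously on the target. Deep networks go beyond this rate.

**Theorem 1** (Yarotsky, 2018; Yarotsky and Zhevnerchuk, 2020; Siegel, 2023). *There are ReLU architectures with $W$ weights that approximate every function in the unit Hölder ball of smoothness $r$ on $[0,1]^\nu$ with uniform error $O(W^{-2r/\nu})$. This order is optimal.*

This effect is called *super-convergence*. See Lu et al. (2021) for bounds in terms of width and depth, and Yang and He (2025) for other activations. The proofs round about $W^2$ coefficients of the target, pack the digits into $W$ weights, and unpack them by the bit extraction method of Bartlett et al. (1998). Each rounding is a discontinuity.

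It is therefore unclear what Theorem 1 says about trained networks. DeVore, Hanin and Petrova (2021) discuss the conflict between these rates and numerical stability. For the related memorization constructions, Vardi et al. (2022) and Yang and Yang (2026) ask whether gradient methods can find them. The approximation guarantees obtained through the neural tangent kernel (Gentile and Welper, 2022; Welper, 2023) do not exceed the classical rate.

Gradient methods can do much more on specially designed models. Abbe and Sandon (2020), Welper (2020) and Abbe et al. (2021) make gradient descent emulate general learning algorithms, but their constructions do not preserve the number of weights. Yarotsky (2024) constructs two-parameter models on which gradient flow (GF) learns most targets from a given finite-dimensional distribution, and shows that some targets are necessarily missed. These models are not finite networks.

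The usual response to a failed run is to start again and keep the run with the smallest loss. This choice is discontinuous, but it involves only $\log_2N$ bits for $N$ runs. We ask:

> *What worst-case approximation rate can deep networks attain by gradient flow with $N$ restarts?*

**Our contribution** is an answer that is sharp up to constant factors.

1. For any smooth model with $W$ parameters and any $N$ initializations, some target leaves all runs with error at least $c(WN)^{-r/\nu}$ (Theorem 2).
2. Our main result is that deep networks with all weights trained attain this rate for every $N\le W$ (Theorem 4). It has the following consequences (Corollary 5).
   - (a) For $r/\nu\le p\le 2r/\nu$, order $W^{p\nu/r-1}$ restarts are necessary and sufficient for the rate $W^{-p}$.
   - (b) For piecewise polynomial activations, more than $W$ restarts do not improve the rate.
   - (c) A single run with one random bias attains the rate $W^{-2r/\nu}$ with any prescribed probability below 1.
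3. If only trainable parameters are counted, the rate $(WN)^{-r/\nu}$ is attainable for all $N$ (Proposition 6).

The effect of a few discrete decisions on continuous information has also been studied for adaptive measurements. Krieg, Novak and Ullrich (2024) recover a vector in $\mathbb R^m$ from $O(\log m)$ such measurements, and Ullrich (2026) gives an antipodal lower bound. There, measurements may be arbitrary continuous maps and decoding is unrestricted. In our problem, $W$ weights must accommodate the encoder, the stored information and the decoder, and GF must do the encoding.

Section 2 fixes the setting, Section 3 proves the lower bounds, and Sections 4 and 5 present the upper bounds. Section 6 discusses limitations. Longer proofs are in the appendices named in the statements.

## 2 The setting

Let $\Omega=[0,1]^\nu$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Omega)$. Write $r=k+\alpha$ with an integer $k\ge0$ and $0<\alpha\le1$. The target class $F$ consists of the functions whose derivatives of orders $0,\dots,k$ are bounded by 1 and whose derivatives of order $k$ are $\alpha$-Hölder with constant 1.

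A *model* is a map $\Phi:\mathbb R^W\to L^2(\Omega)$ with a locally Lipschitz differential. It is trained by

$$\dot{\mathbf w}=-\nabla L_f(\mathbf w),\qquad L_f(\mathbf w)=\tfrac12\|f-\Phi(\mathbf w)\|^2. \tag{1}$$

Since $\frac{d}{dt}L_f=-|\dot{\mathbf w}|^2$, the loss is nonincreasing, and Cauchy–Schwarz gives

$$|\mathbf w(t)-\mathbf w(t_0)|^2\le (t-t_0)L_f(\mathbf w(t_0)),\qquad t\ge t_0. \tag{2}$$

Thus solutions exist for all $t\ge0$. At each fixed time they depend continuously on $f$. The final error of the run started at $\mathbf w_0$ is

$$e(f,\mathbf w_0)=\lim_{t\to\infty}\|f-\Phi(\mathbf w(t))\|.$$

A *network architecture* is a directed acyclic graph with $\nu$ inputs and one output. A hidden unit computes $\sigma(b+\sum_i w_iy_i)$ from the values $y_i$ of its predecessors, where the sum may be empty. The output unit is affine. The weights are all edge coefficients and biases, and all of them evolve by (1).

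We call $\sigma\in C^2(\mathbb R)$ *admissible* if one of the following holds.

1. $\sigma'(t)\to0$ as $t\to-\infty$ and $\sigma'(t)\to1$ as $t\to+\infty$. Examples are softplus, GELU, SiLU, and $C^2$ splines equal to $t_+=\max(t,0)$ outside an interval.
2. $\sigma$ has distinct finite limits at $\pm\infty$, and $t\sigma'(t)\to0$ as $|t|\to\infty$. Examples are tanh and the logistic function.

We study the quantity

$$E_\sigma(W,N)=\inf\ \sup_{f\in F}\ \min_{1\le j\le N}e(f,\mathbf w_j),$$

where the infimum is over architectures with at most $W$ weights and over initializations $\mathbf w_1,\dots,\mathbf w_N$. Both are chosen before the target. Unless stated otherwise, constants depend only on $r,\nu,\sigma$.

## 3 General lower bounds

Both lower bounds use the same targets. Fix a smooth function $\phi$ supported in $(0,1)^\nu$ and equal to 1 on $[1/4,3/4]^\nu$. For an integer $m\ge1$, put $M=m^\nu$ and enumerate $\{0,\dots,m-1\}^\nu$ as $\mathbf k_1,\dots,\mathbf k_M$. For a sufficiently small constant $a>0$,

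$$f_{\mathbf c}(\mathbf x)=am^{-r}\sum_{i=1}^M c_i\,\phi(m\mathbf x-\mathbf k_i) \tag{3}$$

belongs to $F$ for all $\mathbf c\in[-1,1]^M$.

**Theorem 2.** *For any model with $W$ parameters and any $\mathbf w_1,\dots,\mathbf w_N$, there is $f\in F$ such that $e(f,\mathbf w_j)\ge c(WN)^{-r/\nu}$ for all $j$. Here $c>0$ depends only on $r,\nu$.*

*Proof.* We use the antipodal argument of DeVore et al. (1989), with the reduction to a finite training time from Yarotsky (2024). To handle several runs, we record their errors together with their parameters.

Let $d=N(W+1)$ and $m=\lceil(2d)^{1/\nu}\rceil$, so that $M\ge2d$. For $\mathbf y$ on the unit sphere $\mathbb S^d$, the polynomial $P_{\mathbf y}(t)=\sum_{l=0}^dy_lt^l$ has at most $d$ zeros. By compactness, there is $\kappa>0$ such that, for every $\mathbf y$, at least $M-d$ of the numbers $|P_{\mathbf y}(1)|,\dots,|P_{\mathbf y}(M)|$ are at least $\kappa$.

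Let $c_i(\mathbf y)$ be $P_{\mathbf y}(i)/\kappa$ truncated to $[-1,1]$, and let $f^{\mathbf y}=f_{\mathbf c(\mathbf y)}$. The map $\mathbf y\mapsto f^{\mathbf y}$ is continuous and odd, and

$$\|f^{\mathbf y}\|\ge\varepsilon:=2^{-(\nu+1)/2}am^{-r}\ge c(WN)^{-r/\nu}.$$

Let $\mathbf w_j(\mathbf y,t)$ and $e_j(\mathbf y,t)$ be the parameters and the error of run $j$ on $f^{\mathbf y}$ at time $t$. Suppose that every $f^{\mathbf y}$ has a run with final error below $\varepsilon$. The open sets $\{\mathbf y:\min_je_j(\mathbf y,t)<\varepsilon\}$ increase with $t$ and cover the sphere, so one of them is the whole sphere. Fix such a $t$.

By the Borsuk–Ulam theorem, the continuous map

$$\mathbb S^d\ni\mathbf y\longmapsto\big(\mathbf w_j(\mathbf y,t),\,e_j(\mathbf y,t)\big)_{j=1}^N\in\mathbb R^d$$

takes the same value at some $\mathbf y$ and $-\mathbf y$. Choose $j$ with $e_j(\mathbf y,t)<\varepsilon$. Then $\Phi(\mathbf w_j(\mathbf y,t))$ is at distance less than $\varepsilon$ from both $f^{\mathbf y}$ and $-f^{\mathbf y}$. This contradicts $\|f^{\mathbf y}\|\ge\varepsilon$. ∎

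The proof also allows different models in different runs. It applies to any training method with continuous updates and a prescribed number of steps, such as gradient descent or momentum with arbitrary step sizes.

The second bound concerns expressiveness alone. It is known for ReLU, and we reproduce the averaging argument of Siegel (2023) for our architectures.

**Proposition 3.** *Let $\sigma$ be piecewise polynomial with finitely many pieces. For every architecture with at most $W$ weights, some $f\in F$ satisfies $\inf_{\mathbf w}\|f-\Phi(\mathbf w)\|\ge cW^{-2r/\nu}$.*

*Proof.* By Goldberg and Jerrum (1995), the classifiers $\mathbf 1[\Phi(\mathbf w)>0]$ have VC dimension at most $V=\lceil CW^2\rceil$. Take $m=\lceil(64V)^{1/\nu}\rceil$. Suppose that each $f_{\mathbf c}$ with $\mathbf c\in\{\pm1\}^M$ is approximated with error less than $2^{-\nu/2-1}am^{-r}$.

By averaging, there is $\mathbf z\in[1/4,3/4]^\nu$ for which the mean squared error at the points $(\mathbf k_i+\mathbf z)/m$ is less than $a^2m^{-2r}/4$. Fewer than $M/4$ of these points receive the wrong sign. A translation of the input can be absorbed into the biases. Hence every $\mathbf c$ is within Hamming distance $M/4$ of a sign pattern of the architecture on the fixed points $\mathbf k_i/m$.

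By Hoeffding's inequality this requires at least $e^{M/8}$ patterns. Sauer's lemma allows at most $(eM/V)^V$, which is smaller because $M\ge64V$. ∎

## 4 Attaining the optimal rate with restarts

Our main result matches these bounds. It also controls the number of unsuccessful runs, however many runs are made.

**Theorem 4** (Appendix A). *Let $\sigma$ be admissible and $1\le n\le\min\{N,W\}$. There are an architecture with at most $W$ weights and $N$ initializations, which agree except possibly in one bias, such that for every $f\in F$*

$$e(f,\mathbf w_j)\le C(Wn)^{-r/\nu}$$

*holds for all but at most $n/2$ indices $j$.*

**Corollary 5.** *Let $\sigma$ be admissible.*

1. *For $N\le W$, we have $E_\sigma(W,N)\asymp(WN)^{-r/\nu}$.*
2. *If $\sigma$ is piecewise polynomial with finitely many pieces, then for all $W,N$,*
$$E_\sigma(W,N)\asymp\big(W\min\{N,W\}\big)^{-r/\nu}.$$
3. *For every $W$ and $0<\delta<1$, there are an architecture with at most $W$ weights and an initialization $\mathbf w_0$ with one random bias such that, for each $f\in F$, we have $e(f,\mathbf w_0)\le CW^{-2r/\nu}$ with probability at least $1-\delta$. The constant $C$ does not depend on $\delta$.*

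*Proof.* For the first two claims, take $n=\min\{N,W\}$ and use Theorem 2 and Proposition 3. For the third, take $n=W$ and $N=\lceil W/\delta\rceil$, and choose one of the initializations uniformly. ∎

The accuracy in Theorem 4 is reached at a finite time common to all targets. Euler's method converges uniformly over $F$ on this time interval, so the theorem also holds for gradient descent with a sufficiently small constant step.

We now sketch the proof. The required accuracy corresponds to about $Wn$ wavelet coefficients of the target, with a constant number of bits per coefficient on average. One parameter serves as a clock, as in Yarotsky (2024). While it advances, GF measures the coefficients one at a time, rounds them, and appends their digits to a real number. Two blocks of parameters alternately overwrite each other, so the same weights serve for all measurements. At the end, the clock switches on a subnetwork that decodes the digits.

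Continuous rounding must fail near the rounding thresholds. We shift the thresholds from run to run, so that each coefficient is problematic in at most one run. This is the shifted-grid device of Kolmogorov (1957). By itself it gives an error-free run only when the number of runs exceeds the number of coefficients. With $n$ runs we must tolerate about $W$ failures in a single run, and one fractional digit corrupts all the less significant digits of the number containing it.

We handle this with $O(W)$ movable checkpoints. The number is saved about once every $n$ steps, and also just before each failure. Every coefficient can then be decoded from a nearby checkpoint without crossing a failure. The checkpoints must themselves move continuously with the target, so some of them fall between two steps and hold meaningless values. Five slightly displaced copies and a median remove these errors.

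## 5 Models with frozen weights

The saturation at $N\approx W$ in Corollary 5 comes from the size of the decoder. It disappears if the model may contain any amount of fixed computation.

**Proposition 6** (Appendix D). *There is a constant $W_0$ such that, for all $W\ge W_0$ and $N\ge1$, some model with at most $W$ parameters and some initializations $\mathbf w_1,\dots,\mathbf w_N$ satisfy*

$$\sup_{f\in F}\min_je(f,\mathbf w_j)\le C(WN)^{-r/\nu}.$$

By Theorem 2 this is optimal. For general models, the best attainable rate therefore depends on $W$ and $N$ only through their product.

## 6 Discussion

**Main takeaways.** In the worst case over smooth targets, $N$ restarts are worth a factor of order $N$ in the number of parameters. Deep networks achieve this exchange throughout the range between the classical and the super-convergent rate. In particular, the roughly $W^2$ discontinuous roundings behind Theorem 1 can be replaced by one choice among $W$ continuous training runs, but not among $o(W)$ runs.

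**Open questions.**

*Standard architectures and initializations.* Our networks are sparse and their initial weights are specially designed. Theorem 2 also covers any fixed sample of Gaussian initializations of a fully connected network, but we have no matching upper bound there.

*Magnitudes and step counts.* The construction uses very large weights and exact arithmetic, and we do not bound the number of steps needed by discrete gradient descent. Some growth of precision is unavoidable: by metric entropy, accuracy $(WN)^{-r/\nu}$ requires order $N$ bits per weight. The optimal trade-off with training cost is unknown.

*Other activations.* For analytic activations we determine the rate only for $N\le W$. ReLU itself is outside our setting, because its flow need not be unique or continuous in the target.

*Finite samples.* We train on the population loss. It remains to determine the joint dependence on weights, restarts and sample size.

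## A Proof of Theorem 4

**Circuits.** A *circuit* is a finite sequence of gates. Each gate is a real constant, a sum or product of two earlier values, or $t_+$ applied to an earlier value. The *size* counts inputs, outputs and gates. The absolute value, the median of five numbers, and the truncation to $[0,1]$,

$$[t]=t_+-(t-1)_+,$$

have circuits of constant size.

Let $\Delta(t)=\operatorname{dist}(t,\mathbb Z)$. On $[-2^j,2^j]$ it has a circuit of size $O(j+1)$, by the folding construction of Telgarsky (2016). The successive maps $|t|,\ |t-2^{j-1}|,\dots,|t-1|$ preserve $\Delta$ and bring $t$ into $[0,1]$, where $\Delta(t)=\frac12-|t-\frac12|$.

**Programs.** A *program* with $R$ registers consists of circuits

$$G:\mathbb R^R\times\Omega\to\mathbb R^R,\qquad D:\mathbb R^R\times\Omega\to\mathbb R,$$

an even number $2H$ of steps, and a finite set of initial states. Its size is the total size of $G$ and $D$. Given a probability density $p$ and an initial state $\xi_0$, it computes

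$$\xi_{l+1}=G_p(\xi_l):=\int_\Omega G(\xi_l,\mathbf x)p(\mathbf x)\,d\mathbf x$$

and outputs the function $D(\xi_{2H})=D(\xi_{2H},\cdot)$. Components of $G$ that do not depend on $\mathbf x$ are unaffected by the integration.

To a target with $|f|\le1$ we associate

$$\bar g=\int_\Omega(f+2)\in[1,3],\qquad p_f=(f+2)/\bar g.$$

The function $p_f$ is a probability density bounded by 3. If $f\in F$, then $p_f\in3F$.

The proof rests on two lemmas. The first provides the memory, and the second executes programs by GF.

**Lemma 7** (Appendix B). *Let $M,K,N\ge1$ and $b\ge4$ be integers. There are a memory of $O(K)$ registers, circuits $\mathrm{Write}$ and $\mathrm{Read}$ of size $O(K+b+bM/K)$, and $N$ initial states with the following property.*

*Given $c_1,\dots,c_M\in[1/8,7/8]$, apply $\xi\leftarrow\mathrm{Write}(\xi,c_i)$ for $i=1,\dots,M$. For all but at most $M/K$ of the initial states, the final state satisfies*

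$$|\mathrm{Read}(\xi,i)-c_i|\le2^{1-b},\qquad i=1,\dots,M.$$

*The initial states are zero except for one register, which is never modified and takes the values $0,\frac1{2N},\dots,\frac{N-1}{2N}$.*

**Lemma 8** (Appendix C). *Let $\sigma$ be admissible and $0<\varepsilon<1/100$. For a program of size $S$ with $R$ registers and $2H$ steps, there are an architecture with $O(S+\log H)$ weights, initializations $\mathbf w_{\xi_0}$ indexed by the initial states, and a time $t^*$ with the following property.*

*If $|f|\le1$ and the program started at $\xi_0$ on $p_f$ outputs a function within $L^2$ distance $\varepsilon$ of $p_f$, then GF started at $\mathbf w_{\xi_0}$ has error at most $321\varepsilon$ at time $t^*$.*

*Each coordinate of $\xi_0$ affects only one bias of $\mathbf w_{\xi_0}$. The same accuracy is attained by a model with $2R+1$ parameters.*

Fix $1\le n\le\min\{K,N\}$. We construct a program of size $O(K)$ that approximates each $p=p_f$, $f\in F$, with error $O((Kn)^{-r/\nu})$ from all but $n/2$ of its $N$ initial states.

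**Expansion of the target.** We use piecewise polynomial wavelets as in Alpert (1993). Let $V_j$ consist of the functions that are polynomials of degree at most $\lceil r\rceil-1$ on each dyadic cube of side $2^{-j}$. There are $M_j=2^{j\nu}$ such cubes. Rescaling a fixed orthonormal basis of $V_1\ominus V_0$ to each cube gives an orthonormal basis of $V_{j+1}\ominus V_j$.

We call the $M_j$ copies $\psi_1,\dots,\psi_{M_j}$ of one basis function a *band of level $j$*. We also regard each element of an orthonormal basis of $V_0$ as a band of level 0. Every level has $O(1)$ bands.

By Taylor's theorem, $p$ is within $C2^{-jr}$ of $V_j$ in the uniform norm. Consequently, in a band of level $j$,

$$|\langle p,\psi_i\rangle|\le A_j:=C2^{-j(r+\nu/2)},\qquad c_i:=\frac12+\frac{\langle p,\psi_i\rangle}{4A_j}\in\Big[\frac14,\frac34\Big].$$

Let $J$ be the largest integer with $M_J\le Kn$. Discarding the levels above $J$ costs $O(2^{-Jr})$ in $L^2$.

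**Allocation of memory.** Give each band of level $j\le J$ a memory from Lemma 7 with parameters $M_j$, $N$ and

$$K_j=\big\lceil C_1K2^{-(J-j)\nu/2}\big\rceil,\qquad b_j=\lceil(r+1)(J-j)\rceil+4.$$

All memories share the register that distinguishes the initial states. We have

$$M_j/K_j\le(n/C_1)\,2^{-(J-j)\nu/2}. \tag{4}$$

Choose the constant $C_1$ so that the sum of (4) over all bands is at most $n/2$.

**Locating the input.** For a band of level $j$, let $\iota(\mathbf x)$ be the lexicographic index of the cube containing $\mathbf x$, and let $\psi=\sum_i\psi_i$. Extract $j+1$ binary digits of each coordinate by repeating

$$d=[(y-\tfrac12)/\omega],\qquad y\leftarrow2y-d.$$

The digits are correct outside an exceptional set whose measure tends to 0 as $\omega\to0$. They determine the cube, the local coordinates and the polynomial piece of $\psi$.

We obtain circuits $\tilde\iota,\tilde\psi$ of size $O(j+1)$ that equal $\iota,\psi$ outside the exceptional set. By truncation we ensure $|\tilde\psi|\le\|\psi\|_\infty$ everywhere.

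**The program.** Besides the memories, the state contains a counter $l$ and one buffer per band, all initially zero. A step performs the following assignments simultaneously, for every band:

$$\begin{aligned}
l&\leftarrow l+1,\\
\text{buffer}&\leftarrow\int_\Omega\Big(\frac12+\frac{(1-|\tilde\iota(\mathbf x)-l-1|)_+\,\tilde\psi(\mathbf x)}{4A_j}\Big)p(\mathbf x)\,d\mathbf x,\\
\text{memory}&\leftarrow\chi\,\mathrm{Write}(\text{memory},\text{buffer})+(1-\chi)\,\text{memory},
\end{aligned}$$

where $\chi=[l]\,[M_j+1-l]$. After $2M_J$ steps, each memory has received numbers $\tilde c_1,\dots,\tilde c_{M_j}$ that do not depend on the initial state. Since $p\le3$, for small $\omega$ we have $|\tilde c_i-c_i|\le2^{-b_j}$ uniformly in $f$. In particular, $\tilde c_i\in[1/8,7/8]$.

The output circuit is

$$D(\xi,\mathbf x)=\sum_{\text{bands}}4A_j\Big(\big[\mathrm{Read}(\text{memory},\tilde\iota(\mathbf x))\big]-\frac12\Big)\tilde\psi(\mathbf x).$$

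**Error and size.** By Lemma 7 and (4), all memories succeed for all but at most $n/2$ initial states. For a successful state, outside the exceptional sets, $D$ equals the wavelet expansion of $p$ through level $J$ with each coefficient changed by at most $12A_j2^{-b_j}$. The resulting error is at most

$$C2^{-Jr}+C\sum_{j=0}^J\sqrt{M_j}\,A_j2^{-b_j}\le C2^{-Jr}\Big(1+\sum_{j=0}^J2^{-(J-j)}\Big).$$

The function $D$ is bounded independently of $\omega$, so the exceptional sets contribute at most $2^{-Jr}$ for small $\omega$. The total error is therefore at most $\varepsilon=C(Kn)^{-r/\nu}$.

By (4), $n\le K$ and $J\le2\log_2K$, the size of the program is

$$\sum_{j=0}^JO\big(K_j+b_j+b_jM_j/K_j+j+1\big)=O(K+n+J^2)=O(K).$$

Also $\log M_J=O(K)$. If $\varepsilon<1/100$, Lemma 8 gives an architecture with at most $C_2K$ weights.

To obtain Theorem 4, take $K=\lfloor W/C_2\rfloor$ and replace $n$ by $\min\{n,K\}$, which changes $n$ by at most a constant factor. This works for all $W$ above a constant. For the remaining $W$, use a network consisting of one bias initialized at 0. Its error is at most 1, which suffices after increasing $C$. ∎

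## B Proof of Lemma 7

**Continuous rounding.** Put $B=2^b$ and $h=1/(8N)$. Let $\theta\in\{0,\frac1{2N},\dots,\frac{N-1}{2N}\}$ be the distinguished register. On receiving $c_i$, compute

$$t_i=Bc_i+\theta,\qquad q_i=t_i-\Delta(t_i)\,\frac{\Delta(t_i+h)-\Delta(t_i)}h,\qquad\beta_i=\Big[2-\frac{\Delta(2t_i)}{2h}\Big].$$

We have $t_i\in[2,B-\frac32]$ and $|q_i-t_i|\le\frac12$. Note that $\Delta(2t_i)/2=\operatorname{dist}(t_i,\frac12\mathbb Z)$.

If $\beta_i<1$, this distance exceeds $h$. Then $\Delta$ is affine on $[t_i,t_i+h]$, and $q_i$ is the integer nearest to $t_i$.

If $\beta_i>0$, the distance is less than $1/(4N)$. For a given $i$ this happens for at most one $\theta$, because the values of $\theta$ have spacing $1/(2N)$ modulo $\frac12$. Hence all but at most $M/K$ values of $\theta$ satisfy

$$\sum_{i=1}^M\beta_i\le K. \tag{5}$$

We show that (5) implies successful reading.

**Appending digits.** One register stores

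$$z_0=0,\qquad z_i=(q_i+z_{i-1}/2)/B.$$

By induction $z_i\in[0,1]$, and $|z_i-c_i|\le2/B$. It therefore suffices to recover $z_i$.

The map $P(z)=2\Delta(Bz)$ has a circuit of size $O(b)$ on $[0,1]$. It undoes a step whenever $q_i$ is an integer, so

$$\beta_i<1\quad\Longrightarrow\quad P(z_i)=z_{i-1}. \tag{6}$$

**Checkpoints.** Another register stores

$$s_0=0,\qquad s_i=s_{i-1}+K/M+\beta_i.$$

Its increments are at least $1/M$, and $s_M\le2K$ by (5).

Let $\rho=1/(5M)$. For $k=0,\dots,2K+1$ and $l=0,\dots,4$, put

$$\tau_{kl}=k+l\rho,\qquad\gamma_{kl}(s)=\big[1-(s-\tau_{kl})/\rho\big].$$

Thus $\gamma_{kl}(s)=1$ for $s\le\tau_{kl}$, and $\gamma_{kl}(s)=0$ for $s\ge\tau_{kl}+\rho$. The checkpoint $(k,l)$ consists of two registers that accumulate the sums

$$a_{kl}=\sum_{i=1}^M\gamma_{kl}(s_i),\qquad Z_{kl}=\sum_{i=1}^M\gamma_{kl}(s_i)(z_i-z_{i-1}).$$

This completes the definition of $\mathrm{Write}$. It has $O(K)$ registers and size $O(K+b)$.

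Call a checkpoint *clean* if no $s_i$ lies in $(\tau_{kl},\tau_{kl}+\rho)$. For a clean checkpoint, $a_{kl}$ is the last index $a\ge0$ with $s_a\le\tau_{kl}$, and $Z_{kl}=z_a$.

For fixed $k$, the five intervals $(\tau_{kl},\tau_{kl}+\rho)$ are disjoint and lie in $(k,k+1/M)$, which contains at most one $s_i$. Hence at most one of these five checkpoints is not clean.

For every checkpoint, clean or not, the sequence $\gamma_{kl}(s_i)$ is nonincreasing and has at most one term in $(0,1)$. It follows that

$$[a_{kl}-i+1]=\gamma_{kl}(s_i),\qquad i=1,\dots,M. \tag{7}$$

**Reading.** Given $i$, do the following for each $l$. Set $g_k=[a_{kl}-i+1]$ and $g_{-1}=0$, and compute

$$\hat a=\sum_k(g_k-g_{k-1})a_{kl},\qquad\hat Z=\sum_k(g_k-g_{k-1})Z_{kl},$$

$$y_l=\sum_{m=0}^{\lceil M/K\rceil}(1-|\hat a-i-m|)_+\,P^{\circ m}(\hat Z).$$

The circuit $\mathrm{Read}$ returns the median of $y_0,\dots,y_4$. (Lu et al. (2021) use medians similarly, to repair errors near cell boundaries.) The iterates of $P$ are computed successively, so the size is $O(K+b+bM/K)$.

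Let $k_0=\lfloor s_i\rfloor\le2K$. For at least three values of $l$, both $(k_0,l)$ and $(k_0+1,l)$ are clean. Fix such an $l$. By (7), $g_k=0$ for $k<k_0$, $g_k=1$ for $k>k_0$, and $g_{k_0}\in\{0,1\}$. The sums therefore select a single clean checkpoint $(k,l)$ with $k\in\{k_0,k_0+1\}$. Write $\hat a=a$, so that $\hat Z=z_a$. Since $g_k=1$, we have $a\ge i$.

We also have $\tau_{kl}<s_i+1$. For $k=k_0$ this follows from $l\rho<1$. For $k=k_0+1$ it follows from $g_{k_0}=0$, which gives $s_i>\tau_{k_0l}$. Hence

$$(a-i)\frac KM+\sum_{j=i+1}^a\beta_j=s_a-s_i<1.$$

Thus $a-i<M/K$, and $\beta_j<1$ for $i<j\le a$. By (6), $y_l=P^{\circ(a-i)}(z_a)=z_i$. At least three of the five values equal $z_i$, so their median does too. ∎

## C Proof of Lemma 8

All estimates below are uniform over $|f|\le1$ and over the finitely many initial states. Constants in the analytic estimates may depend on the program, while constants in the size bounds do not. We write $p=p_f$. Bounds on the distance to $p$ refer to the pairs $(f,\xi_0)$ satisfying the hypothesis of the lemma.

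**Perturbation of flows.** We repeatedly use the following consequence of Gronwall's inequality. Consider a family of vector fields $X_f(t,\cdot)$, $t\in[0,T]$, that are Lipschitz on each ball uniformly in $t,f$. Suppose their trajectories from the given initial points stay in a common ball. If, for every ball $\mathcal B$,

$$\int_0^T\sup_f\sup_{\mathcal B}|\tilde X_f-X_f|\,dt\to0,$$

then the trajectories of $\tilde X_f$ from the same points converge to those of $X_f$, uniformly in $t$ and $f$.

**Replacement of gates.** Call a circuit *smooth* if it uses the gate $t_+^2$ instead of $t_+$. Smooth circuits have locally Lipschitz gradients. Since $((t+h)_+^2-t_+^2)/(2h)\to t_+$ uniformly as $h\downarrow0$, a circuit of size $S$ is a locally uniform limit of smooth circuits of size $O(S)$.

A smooth circuit of size $S$ is, in turn, a $C^1_{\rm loc}$ limit of $\sigma$-networks with $O(S)$ weights. To see this, choose $b_1,b_2$ with $\sigma'(b_1)\ne0$ and $\sigma''(b_2)\ne0$. As $h\to0$,

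$$\frac{\sigma(b_1+ht)-\sigma(b_1)}{h\sigma'(b_1)}\to t,\qquad\frac{\sigma(b_2+ht)+\sigma(b_2-ht)-2\sigma(b_2)}{h^2\sigma''(b_2)}\to t^2$$

in $C^1_{\rm loc}$. These give sums and, by polarization, products.

For the first type of admissible activation, $t\,h\,\sigma(t/h)\to t_+^2$ in $C^1_{\rm loc}$ as $h\downarrow0$. For the second type the same holds for $t^2\tilde\sigma(t/h)$, where $\tilde\sigma$ is $\sigma$ affinely normalized to have limits 0 and 1. Each gate is thus replaced by $O(1)$ units, and its value is an affine combination of $O(1)$ units. Convergence in $C^1_{\rm loc}$ is preserved by composition.

We first replace $G$ and $D$ by smooth circuits. The program has finitely many steps and $p$ is a probability density, so we can do this while keeping the output within $2\varepsilon$ of $p$.

**A time-dependent flow.** Let $\mathbf v=(\xi,\zeta)\in\mathbb R^{2R}$, starting at $(\xi_0,0)$, and write $D(\mathbf v)=D(\xi)$. For small $\delta>0$, define

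$$U_1=\zeta\cdot G(\xi,\mathbf x)-\frac{|\zeta|^2}{2\delta},\qquad U_2=\frac{\ln(1/\delta)}2|\zeta|^2.$$

Define $U_3,U_4$ by exchanging $\xi$ and $\zeta$. On successive unit intervals, follow $\dot{\mathbf v}=\langle p,\nabla_{\mathbf v}U_k\rangle$ with $k=1,2,3,4$ cyclically.

In the first phase,

$$\dot\zeta=G_p(\xi)-\zeta/\delta,\qquad\dot\xi=G_p'(\xi)^{\mathsf T}\zeta.$$

Suppose the phase starts at $(\xi^0,\zeta^0)$ in a fixed bounded set. As long as $|\xi-\xi^0|\le1$, the first equation gives $|\zeta(t)|\le C(e^{-t/\delta}+\delta)$. The second then gives $|\xi(t)-\xi^0|\le C\delta$. For small $\delta$ these bounds hold throughout the phase, and

$$\zeta(1)=e^{-1/\delta}\zeta^0+\int_0^1e^{-(1-t)/\delta}G_p(\xi(t))\,dt=\delta G_p(\xi^0)+O(\delta^2).$$

The second phase multiplies $\zeta$ by $1/\delta$, giving $\zeta=G_p(\xi^0)+O(\delta)$. By symmetry, the next two phases give $\xi=G_p(G_p(\xi^0))+O(\delta)$.

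By induction, at time $T=4H$ we have $\xi=\xi_{2H}+O(\delta)$, and the trajectories are uniformly bounded on $[0,T+1]$. Fix $\delta$ so that $\|D(\mathbf v(T))-p\|\le3\varepsilon$.

The indicator of phase $k$ equals $\mathbf 1\{\Delta((s-k+\frac12)/4)<\frac18\}$ at almost every time $s$. It is therefore an $L^1[0,T+1]$ limit of smooth circuits $\alpha_k(s)$ of size $O(1+\log H)$. Set

$$U(s,\mathbf v,\mathbf x)=\sum_{k=1}^4\alpha_k(s)U_k(\mathbf v,\mathbf x).$$

By perturbation, we can choose the $\alpha_k$ so that the solutions of

$$\dot s=1,\qquad\dot{\mathbf v}=\langle p,\nabla_{\mathbf v}U(s,\mathbf v,\cdot)\rangle,\qquad s(0)=0, \tag{8}$$

are uniformly bounded on $[0,T+1]$ and satisfy $\|D(\mathbf v(T))-p\|\le4\varepsilon$.

**Making time a parameter.** Introduce a parameter $u$, initially 0. For $\lambda\ge1$, put $s=u/\lambda$ and

$$\Phi_0(u,\mathbf v)=-2+\Psi,\qquad\Psi=\lambda^{-1}s+\lambda^{-3}U(s,\mathbf v,\cdot).$$

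The residual is $f-\Phi_0=\bar gp-\Psi$. In the rescaled time $\lambda^{-3}\bar g\,t$, GF in $(u,\mathbf v)$ becomes

$$\dot s=\big\langle p-\Psi/\bar g,\ 1+\lambda^{-2}\partial_sU\big\rangle,\qquad\dot{\mathbf v}=\big\langle p-\Psi/\bar g,\ \nabla_{\mathbf v}U\big\rangle.$$

As $\lambda\to\infty$, this field converges to (8), locally uniformly in $(s,\mathbf v)$. We can therefore fix $\lambda$ so that the following statements hold.

- The parameter $u$ first reaches $\lambda T$ at an original time $t_0\le\lambda^3(T+1)$.
- At this time, $\|D(\mathbf v(t_0))-p\|\le5\varepsilon$.
- Within distance 1 of $(u(t_0),\mathbf v(t_0))$, pointwise on $\Omega$,

$$|\Psi|\le\varepsilon,\qquad\tfrac12\le\lambda^2\partial_u\Phi_0\le\tfrac32. \tag{9}$$

**Switching on the decoder.** For $\mu>0$, define

$$\Phi(u,\mathbf v)=\Phi_0(u,\mathbf v)+A\,D(\mathbf v),\qquad A=\mu(u-\lambda T)_+^2.$$

This is a smooth circuit of size $O(S+\log H)$, with $2R+1$ parameters. Its flow agrees with that of $\Phi_0$ until $t_0$, when the loss is at most 8.

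By (2), there is $\tau>0$, independent of $\mu$, such that (9) and $\|D(\mathbf v)-p\|\le6\varepsilon$ hold throughout $[t_0,t_0+\tau]$. Put $\kappa=\bar g-A$. Initially $\kappa\ge1>100\varepsilon$. As long as $\kappa\ge100\varepsilon$, we have $A\le3$ and

$$f-\Phi=\kappa p+q,\qquad q=A(p-D)-\Psi,\qquad\|q\|\le19\varepsilon.$$

Using $p\ge0$, $\int p=1$ and (9), we obtain

$$\lambda^2\langle f-\Phi,\partial_u\Phi_0\rangle\ge\tfrac12\kappa-\tfrac32\cdot19\varepsilon\ge\varepsilon.$$

Since $\|p\|\ge1$ and $6\varepsilon\le\frac12$, we also have $\langle p,D\rangle\ge\frac12\|p\|$ and $\|D\|\le\frac32\|p\|$. Hence

$$\langle f-\Phi,D\rangle\ge\|p\|\big(\tfrac12\kappa-\tfrac32\cdot19\varepsilon\big)\ge0.$$

It follows that

$$\dot u=\langle f-\Phi,\partial_u\Phi_0\rangle+2\mu(u-\lambda T)_+\langle f-\Phi,D\rangle\ge\lambda^{-2}\varepsilon.$$

Choose $\mu$ with $\mu(\lambda^{-2}\varepsilon\tau)^2>3$. If $\kappa$ stayed above $100\varepsilon$ until $t_0+\tau$, we would get $A>3\ge\bar g$, a contradiction. So $\kappa$ reaches $100\varepsilon$ during this interval. At the first such time, $\|p\|\le3$ gives $\|f-\Phi\|\le319\varepsilon$. By monotonicity, the same bound holds at the common time

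$$T^*=\lambda^3(T+1)+\tau.$$

This proves the claim about models with $2R+1$ parameters.

**Training all weights.** Write $\mathbf w=(u,\mathbf v)$. By (2), the trajectories stay in a common ball until $T^*$. Replace the smooth circuit $\Phi$ by a $\sigma$-network $\mathcal N(\mathbf w,\mathbf x)$ with $O(S+\log H)$ fixed weights and additional inputs $\mathbf w$. If the $C^1$ approximation is close enough, GF in $\mathbf w$ has error at most $320\varepsilon$ at time $T^*$.

We now turn the inputs $w_i$ into biases that move much faster than all other weights. Amplification by large outgoing weights is also used by Abbe and Sandon (2020).

Replace the input $w_i$ by a hidden unit with no predecessors and with bias $d_i$. For a large $\Lambda$, replace each term $c\,w_i$ in a preactivation by

$$c\Lambda\,\frac{\sigma(d_i)-\sigma(b_1)}{\sigma'(b_1)},$$

absorbing the constant into the bias of the receiving unit. This specifies the initial values of all weights other than the $d_i$. Let $\boldsymbol\vartheta$ be their displacement from these values, and introduce coordinates by $d_i=b_1+w_i/\Lambda$. Initialize $\mathbf w$ at $(0,\xi_0,0)$.

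As $\Lambda\to\infty$,

$$\Lambda\frac{\sigma(d_i)-\sigma(b_1)}{\sigma'(b_1)}\to w_i,\qquad\sigma(d_i)\to\sigma(b_1)$$

in $C^1_{\rm loc}$ as functions of $w_i$. A displacement $\vartheta$ of an edge leaving the new unit contributes only $\vartheta\,\sigma(d_i)$ to a preactivation. Consequently the network, as a function of $(\mathbf w,\boldsymbol\vartheta,\mathbf x)$, converges in $C^1_{\rm loc}$ to a $C^2$ function that equals $\mathcal N$ at $\boldsymbol\vartheta=0$.

In the rescaled time $\Lambda^2t$, GF on all the weights $(\mathbf d,\boldsymbol\vartheta)$ reads

$$\dot{\mathbf w}=-\nabla_{\mathbf w}L_f,\qquad\dot{\boldsymbol\vartheta}=-\Lambda^{-2}\nabla_{\boldsymbol\vartheta}L_f.$$

In the limiting system, $\boldsymbol\vartheta$ stays at 0 and $\mathbf w$ follows the flow of $\mathcal N$. By perturbation, for large $\Lambda$ the error at $t^*=T^*/\Lambda^2$ is at most $321\varepsilon$. Each coordinate of $\xi_0$ enters the initialization through one bias $d_i$. ∎

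## D Proof of Proposition 6

Take $K=\lfloor cW\rfloor$ with a small constant $c$. Let $J$ be the largest integer with $M:=\dim V_J\le KN/2$. It exists when $W_0$ is large enough.

For an orthonormal piecewise polynomial basis $\psi_1,\dots,\psi_M$ of $V_J$, the numbers $c_i=\frac12+\langle p_f,\psi_i\rangle/12$ lie in $[1/4,3/4]$. Approximate each $\psi_i$ in $L^2$ by a polynomial $\tilde\psi_i$, which is a circuit of some size.

Use the program of Appendix A with a single memory, with parameters $M,K,N,b$. The buffer integrand and the output are

$$\frac12+\frac1{12}\sum_{i=1}^M(1-|l+1-i|)_+\,\tilde\psi_i(\mathbf x),\qquad 12\sum_{i=1}^M\Big(\mathrm{Read}(\text{memory},i)-\frac12\Big)\tilde\psi_i(\mathbf x).$$

At most $M/K\le N/2$ initial states fail. For large $b$ and sufficiently accurate $\tilde\psi_i$, every other state gives error $O(2^{-Jr})=O((WN)^{-r/\nu})$. This is below $1/100$ when $W_0$ is large enough.

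The program has $R=O(K)$ registers, so $2R+1\le W$ for small $c$. The last assertion of Lemma 8 completes the proof. ∎
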